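# Worst-Case Linear Probing of Multi-Class Linear Classifiers: Tight Bounds Uniform in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary can discover the classes of a linear classifier by probing along a line, but how few classes can the worst line be made to reveal? We determine this number for $K$ classes on the $D$-dimensional cube, for all $D\ge2$ and $K\ge4$, up to factors that depend on neither parameter. Classes may be arbitrarily small, and their weights may be linearly dependent. The answer is of order $\log\log K$ throughout the range $3^D\le K\le 2^{2^D}$. The same arguments settle Moser's problem for planar shadows of $d$-polytopes with $n$ vertices, uniformly in $n$ and $d$. In particular, a $d$-polytope can have $2^{2^{d-2}}$ vertices while every planar shadow has fewer than $42d$.

## 1 Introduction

Classifiers used for filtering and detection face adversaries who query them to find disguised instances. Query algorithms are known for evading binary linear classifiers [6] and convex-inducing classifiers [7]. Xiao, Stibor and Eckert [9] studied the multi-class case, in which the adversary starts from a single instance and discovers the other classes by searching along lines. They measured the *vulnerability to linear probing* by the expected number of classes on a random line, and suggested designing classifiers that keep this number small.

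We ask how far such a defense can go. Against uniformly random lines, the expectation can be pushed toward 1 by moving all but one class into a tiny corner. This offers no guarantee for other lines. We therefore allow any distribution of lines, which amounts to counting the classes on the worst line.

The closest earlier work concerns stabbing numbers. Chazelle, Edelsbrunner and Guibas [1] showed that every convex subdivision of the plane into $K$ cells has a line meeting $\Omega(\log K/\log\log K)$ cells, and that this is tight. Tóth [8] obtained the order $(\log K/\log\log K)^{1/(D-1)}$ in each fixed dimension $D$. His examples are not face-to-face, so they are not linear classifiers. For the same reason they do not come from polytopes, and Lagarias, Luo and Padrol [5, Problem 1.7] listed Moser's shadow problem as open in dimensions $d\ge4$.

These results treat the dimension as a constant, whereas classifiers typically have many features. Letting the dimension grow calls for new arguments on both sides. The contributions of this paper are:

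1. We prove that if every line meets at most $k\ge D-1$ cells of a convex partition of a $D$-simplex, $D\ge2$, then the number $K$ of cells satisfies
$$\log K\le\Big(\frac{128k}{D-1}\Big)^{D-1}\log 2k .$$
The gain over the fixed-dimensional statement of [8] is the denominator $D-1$.
2. For all integers $D,h\ge2$, we construct a linear classifier with $h^{h^{D-1}}$ classes of which no line meets more than $18hD$.
3. We deduce the least worst-case vulnerability on the cube up to absolute constants (Theorem 4). It stays bounded up to $2^DD^{O(1)}$ classes, has order $\log\log K$ from $3^D$ to $2^{2^D}$ classes, and has order $D(\log K/\log\log K)^{1/(D-1)}$ after that.
4. For all $n>d\ge3$, we show that the largest planar shadow guaranteed for a $d$-polytope with $n$ vertices has order $d(\log n/\log\log n)^{1/(d-2)}$, again with absolute constants (Theorem 5).

## 2 Problem Setup

Let $\mathcal X=[0,1]^D$ be the feature space. Logarithms have base 2. We write $A\asymp B$ if $A/B$ lies between two positive absolute constants. For $D\ge2$ and $K\ge4$, put
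$$H(D,K)=\Big(\frac{\log K}{\log\log K}\Big)^{1/(D-1)}\ge1 .$$

### 2.1 Multi-Class Linear Classifier

A $K$-class linear classifier is a map
$$f(\mathbf x)=\operatorname*{argmax}_{1\le c\le K}\ (\mathbf w_c\cdot\mathbf x+b_c).$$
The region $\mathcal X_c$ consists of the points of $(0,1)^D$ at which $c$ is the unique maximizer. We require every region to be nonempty. We do not adopt the assumption of [9] that the weights are linearly independent, which would force $K\le D$.

### 2.2 Worst-Case Vulnerability

**Definition 1.** *Let $Z(f)$ be the largest number of regions met by one line. Let $Z^*(D,K)$ be the minimum of $Z(f)$ over all $K$-class linear classifiers on $\mathcal X$.*

Our constructions also bound the number of closed regions on a line, so the results hold under every rule for breaking ties.

### 2.3 Convex Partitions

A *convex partition* of an open convex set is a finite family of pairwise disjoint, nonempty, open convex subsets, called *cells*, whose union is dense in the set. The regions of a linear classifier are an example.

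Fix a separating hyperplane for each pair of cells, and call these hyperplanes *walls*. A point of the set that is on no wall lies in a cell. Indeed, a small ball around it meets only one cell, which is dense in the ball and hence contains it by convexity. Thus a section by a flat that is contained in no wall inherits a convex partition.

Let $N(d,k)$ be the supremum of the number of cells in a convex partition of an open $d$-simplex in which each line meets at most $k$ cells. Then $N(0,k)=N(d,1)=1$ and $N(1,k)=k$.

### 2.4 Shadows

A *shadow* of a polytope is its orthogonal projection onto a two-dimensional subspace. Let $s(n,d)$ be the largest integer such that every $d$-dimensional polytope with $n$ vertices has a shadow with at least $s(n,d)$ vertices.

## 3 Theory of Worst-Case Probing

We bound $N(d,k)$ by cutting a simplex into smaller simplices in which lines meet at most $k-1$ cells. To do so, we separate the cells that reach the boundary from one another. Separating them all at once would raise their number to a power growing with $d$, which is too costly. We instead separate their projections in dimensions $1,2,\dots,d$ in turn. The exponent grows from step to step, but the number of cells still to be separated falls much faster.

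A $j$-polytope with at most $m$ facets can be triangulated into at most $m^j$ simplices. Indeed, the simplices of its barycentric subdivision correspond to complete flags, and each face in a flag is the intersection of the preceding face with a facet. In this section, "cover" means cover outside finitely many hyperplanes.

**Lemma 1.** *Let $n\ge1$. Consider at most $n$ nonempty open convex sets in $\mathbb R^j$, with no point in more than $q$ of them. Every open $j$-simplex can be covered by at most $(2n)^{2j(j+1)}$ open simplices, each meeting at most $q$ of the sets.*

*Proof.* We first recall a classical separation argument (cf. [4]). Suppose that the sets $A_1,\dots,A_r$ have no common point. Separating their open convex product from the diagonal gives vectors $\mathbf u_i$, not all zero, such that
$$\sum_i\mathbf u_i=0,\qquad \sum_i\alpha_i\ge0,\qquad\text{where }\alpha_i=\inf_{\mathbf x\in A_i}\mathbf u_i\cdot\mathbf x .$$
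For $\mathbf u_i\neq0$, the half-space $\{\mathbf u_i\cdot\mathbf x>\alpha_i\}$ contains $A_i$. These half-spaces have no common point.

Choose such half-spaces for every subfamily of at most $j+1$ sets with empty intersection. Their boundaries and the facets of the simplex give an arrangement of
$$m\le(j+1)(n^{j+1}+1)\le(2n)^{j+1}$$
hyperplanes.

The sets meeting a given open chamber have a common point. Otherwise, by Helly's theorem, some subfamily of at most $j+1$ of them has empty intersection. Each half-space chosen for that subfamily meets the chamber and therefore contains it, which is impossible. Hence each chamber meets at most $q$ sets.

There are at most $m^j$ bounded chambers, and each splits into at most $m^j$ simplices. □

**Lemma 2.** *Let $d,k\ge2$. Put $n_0=(d+1)N(d-1,k)$, and $n_j=N(d-j,k)$ for $1\le j\le d$. Then*
$$N(d,k)\le N(d,k-1)\,(d+1)^{2d}\prod_{j=1}^d(2n_{j-1})^{2j(j+1)}. \tag{1}$$

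*Proof.* We may assume that the right side is finite. Take a partition counted by $N(d,k)$. Shrink the simplex slightly to an open simplex $\Delta$ that still meets every cell, has its closure inside the original simplex, and has no facet in a wall. Call a cell *outer* if it meets the relative interior of a facet of $\Delta$. There are at most $n_0$ outer cells.

Choose coordinates so that $\Delta=\{x_i>0,\ \sum x_i<1\}$, and let $\pi_j$ be the projection onto the first $j$ coordinates. The image $\pi_j(\Delta)$ is a $j$-simplex, and the fibers in $\Delta$ are $(d-j)$-simplices.

No point lies in more than $n_j$ of the sets $\pi_j(X\cap\Delta)$, where $X$ ranges over the cells. To see this, note that a nonempty intersection of such sets is open. It therefore contains a point whose fiber is contained in no wall, and the partition of that fiber has at most $n_j$ cells.

We now refine $\Delta$ in $d$ steps. Before step $j$, it is covered by open polytopes inside it, each meeting at most $n_{j-1}$ outer cells. For each polytope, apply Lemma 1 to $\pi_j(\Delta)$ and the sets $\pi_j(X\cap\Delta)$ of these outer cells. Intersect the polytope with the preimages of the resulting simplices. This gives at most $(2n_{j-1})^{2j(j+1)}$ polytopes, each meeting at most $n_j$ outer cells.

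After step $d$, each polytope meets at most $n_d=1$ outer cell. It has at most $d+1+\sum_{j=1}^d(j+1)\le(d+1)^2$ facets, so it splits into at most $(d+1)^{2d}$ simplices. Let $\Delta'$ be the interior of one of them.

Suppose that a line meets $k$ cells inside $\Delta'$. After a small perturbation, it enters and leaves $\Delta$ through relative interiors of facets, at points on no wall. These two points lie in outer cells. The two cells are distinct, since otherwise the whole chord would lie in one cell. At least one of them misses $\Delta'$, so the line meets $k+1$ cells, a contradiction.

Hence $\Delta'$ meets at most $N(d,k-1)$ cells. Every cell meets some $\Delta'$, and (1) follows. □

**Theorem 1.** *For all integers $d,k\ge1$ and every real $t\ge1$,*
$$\log\big(2N(d,k)\big)\le(64t)^{d-1}\,2^{k/t}\log2k. \tag{2}$$

*Proof.* Write $F(d,k)=\log(2N(d,k))$, and let $B$ be the right side of (2). The claim holds when $d=1$ or $k=1$. Otherwise Lemma 2 gives
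$$F(d,k)\le F(d,k-1)+(2d+4)\log(d+1)+4F(d-1,k)+\sum_{i=1}^{d-1}2(i+1)(i+2)F(d-i,k).$$
For $d\ge2$ we have
$$(2d+4)\log(d+1)\le13\cdot64^{d-2},\qquad 4+\sum_{i\ge1}2(i+1)(i+2)64^{1-i}<17 .$$
Induction on $d+k$ now yields
$$\frac{F(d,k)}B\le2^{-1/t}+\frac{30}{64t}\le1,$$
because $2^{-u}\le1-u/2$ for $0\le u\le1$. □

Taking $t=k/(d-1)$ gives the bound stated in the introduction. We will use it in the following form.

**Corollary 1.** *Let $k\ge D\ge2$ and $4\le K\le(D+2)!\,N(D,k)$. Then $k\ge(D-1)H(D,K)/512$.*

*Proof.* Since $\log((D+2)!)\le128^{D-1}$, Theorem 1 gives
$$\log K\le2\Big(\frac{128k}{D-1}\Big)^{D-1}\log2k .$$
If $k\le\log K$, then $\log2k\le2\log\log K$, and the claim follows by taking roots. If $k>\log K$, Bernoulli's inequality gives
$$(D-1)H(D,K)\le(D-1)(\log K)^{1/(D-1)}\le D-1+\log K\le2k. \qquad\square$$

For $k\le D$, we show that all classes already appear on low-dimensional faces of a box.

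**Lemma 3.** *For every $r$-dimensional polytope $P$, there are vectors $\mathbf a,\mathbf b$ and numbers $t_0<\dots<t_r$ such that the functionals $\mathbf a+t_i\mathbf b$ are uniquely maximized at $r+1$ distinct vertices of $P$.*

*Proof.* The case $r=0$ is trivial. Otherwise take such data for a facet $P'$ with outer normal $\mathbf u$. Adding multiples of $\mathbf u$ to $\mathbf a$ or $\mathbf b$ changes no comparison between vertices of $P'$.

Subtract from $\mathbf b$ a multiple of $\mathbf u$ so large that $\mathbf b$ prefers some vertex outside $P'$ to all of $P'$. Then add to $\mathbf a$ a multiple so large that the maximizers over $P$ at $t_0,\dots,t_{r-1}$ lie in $P'$. For large $t_r$, all maximizing vertices lie outside $P'$. A small perturbation of $\mathbf a$ makes the last maximizer unique. □

**Theorem 2.** *If a $K$-class linear classifier on $[0,1]^D$ has $Z(f)=k$ with $2\le k\le D$, then*
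$$\log K\le D+k\log D+2^{8k}. \tag{3}$$

*Proof.* Choose a closed box inside $(0,1)^D$ that meets every region and has no tie between two scores at any vertex. Fix a class $c$, and let $\Phi$ be a face of the box of least dimension $j$ that meets $\mathcal X_c$. We claim that $j\le k-1$, and may assume $j\ge1$.

Within the affine hull of $\Phi$, the set on which $c$ wins strictly is convex. It meets $\Phi$ and misses the relative boundary of $\Phi$. Its closure is therefore a $j$-polytope contained in $\Phi$. Let $\mathbf z$ be a vertex of this polytope.

Project the weights of the classes that attain the maximum at $\mathbf z$ onto the direction space of $\Phi$. The projections are distinct, since no two scores agree on all of $\Phi$. Their convex hull has dimension $j$, since $\mathbf z$ is a vertex. Apply Lemma 3 to this hull within the direction space. For small $\delta>0$, the collinear points $\mathbf z+\delta(\mathbf a+t_i\mathbf b)$ lie in $j+1$ different regions. This proves the claim.

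Thus every region meets a $(k-1)$-face of the box. These faces split into
$$2^{D-k+1}\binom D{k-1}(k-1)!\le2^DD^k$$
simplices, each meeting at most $N(k-1,k)$ regions. Theorem 1 with $t=1$ gives $\log N(k-1,k)\le2^{8k}$. □

## 4 Algorithm for Constructing Resistant Classifiers

We first build a decision tree and then turn it into a linear classifier. Each inner node of a *decision tree* tests a nonconstant affine function $g$, and its children receive the closed sides $g\ge0$ and $g\le0$. We call the resulting closed subsets of the domain at the leaves *pieces*.

### 4.1 From Decision Trees to Linear Scores

The conversion uses weights of rapidly decreasing size. This is the standard perturbation behind regular refinements [2]; see [3] for the related recursively regular subdivisions. We state it homogeneously, so that it serves for both cubes and polytopes.

**Lemma 4.** *Let $\Omega\subseteq\mathbb R^d$, $d\ge2$, be a closed convex cone with nonempty interior. Suppose that a decision tree with linear tests has $K$ pieces in $\Omega$, all with nonempty interior. Suppose also that each two-dimensional subspace contains nonzero points of at most $k$ pieces. Then there are $K$ linear scores with the following properties.*

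1. *Each score is the unique maximum at some interior point of $\Omega$.*
2. *On each two-dimensional subspace, at most $k$ scores attain the maximum at a nonzero point of $\Omega$.*
3. *If the tests span the dual of $\mathbb R^d$, so do the differences of the scores.*

*Proof.* For a leaf $y$, let $g_{y,0},g_{y,1},\dots$ be the tests on its path from the root, signed to be nonnegative on its piece $C_y$. For small $\rho>0$, define
$$w_y=\sum_i\rho^ig_{y,i}.$$
If the path to $y'$ leaves the path to $y$ at depth $i$, then
$$\rho^{-i}(w_y-w_{y'})=2g_{y,i}+O(\rho). \tag{4}$$
Consequently, if $\rho\to0$ and $y$ attains the maximum at points $\mathbf x_\rho\in\Omega$ converging to $\mathbf x$, then $\mathbf x\in C_y$.

An interior point of $C_y$ lies in no other piece, which gives property 1 for small $\rho$. If property 2 failed for arbitrarily small $\rho$, we could pass to a subsequence with the same $k+1$ leaves, converging subspaces and converging unit vectors. The limiting subspace would contain nonzero points of $k+1$ pieces. Property 3 follows from (4). □

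It suffices to have *at least* $K$ pieces with nonempty interior. Working from the root, delete every test that has a side with empty interior, together with that side's subtree. Then merge sibling leaves until exactly $K$ remain. Neither operation increases the number of pieces met by any set. We call this *pruning*.

Take $\Omega$ to be the cone over $\mathcal X\times\{1\}$. We obtain $Z^*(D,K)\le k$ whenever some decision tree on $\mathcal X$ has at least $K$ pieces with nonempty interior and at most $k$ pieces on each line.

### 4.2 Nested Slabs

Recursive nesting is the idea behind the fixed-dimensional examples of [1, 8]. Losing even a constant factor at each dimension would make the count exponential in $D$. We avoid this by choosing the directions at all levels of the recursion together.

Fix integers $D,h\ge2$. The construction has three ingredients.

**Directions.** Let $T$ be the complete ordered $h$-ary tree of depth $D-1$. It schedules the cuts and is not itself the decision tree. Call its leaves *terminals*, and number them $1,\dots,M$ from left to right, where $M=h^{D-1}$. The *terminals of a node* are those in its subtree.

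Assign to the non-root nodes linear forms on $\mathbb R^D$, any $D$ of which are independent. Distinct rows of a Vandermonde matrix will do. Let $V_\nu$ be the common kernel of the forms on the path from the root to $\nu$. Its codimension is the depth of $\nu$.

For a non-root node $\nu$, let $\mathbf n_\nu$ be a unit vector in its parent's subspace that is orthogonal to $V_\nu$. The vectors $\mathbf n_\mu$ along the path to $\nu$ form an orthonormal basis of $V_\nu^\perp$. For a terminal $i$, let $\mathbf v_i$ be a unit vector spanning $V_i$.

The subspaces of any $D$ non-root nodes intersect only in $0$. By compactness, there is $\theta>0$ such that every unit vector $\mathbf u$ satisfies
$$\operatorname{dist}(\mathbf u,V_\nu)<\theta\quad\text{for at most }D-1\text{ non-root nodes }\nu. \tag{5}$$

**A planar pattern.** Choose closed axis-parallel squares $S_1,\dots,S_h$ inside $(-1,1)^2$, with disjoint projections onto the first axis, such that no line meets three of them. Small squares centered on a parabola will do. Let $(\xi_a,\zeta_a)$ be the center of $S_a$.

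Cut the strip $\mathbb R\times[-1,1]$ along the lines through the vertical sides of the squares. Then cut the column of each square along that square's horizontal sides. This produces the $h$ squares and $3h+1$ other parts.

**Scales.** Let $\eta>0$ be small. List the non-root nodes in postorder, so that children precede their parent. Give the $r$th node $\nu$ the width $\sigma_\nu=\eta^{2r}$. Give terminal $i$ the length $\ell_i=\sigma_i/\eta$. For non-root nodes, we then have
$$\sigma_\mu\le\eta\sigma_\nu\quad\text{if $\mu$ is a proper ancestor of $\nu$}, \tag{6}$$
$$\ell_i\le\eta\sigma_\nu\quad\text{if all terminals of $\nu$ precede $i$}. \tag{7}$$

Algorithm 1 maintains sets called *hosts*, each with a center. A part that is *retired* is never cut again.

---

**Algorithm 1:** Decision tree of nested slabs

Start with the host $\mathbb R^D$ of generation 0, centered at $0$. For $i=1,\dots,M$, and for each host $X$ of generation $i-1$ with center $\mathbf p$, do the following.

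1. Set $Y\leftarrow X$.
2. Take the non-root nodes $\nu$ whose first terminal is $i$, from top to bottom. For each, cut $Y$ along $\mathbf n_\nu\cdot(\mathbf x-\mathbf p)=\pm\sigma_\nu$. Retire the two outer parts and keep the middle part as $Y$.
3. Cut $Y$ by pulling back the planar pattern under
$$\psi(\mathbf x)=\Big(\frac{\mathbf v_i\cdot(\mathbf x-\mathbf p)}{\ell_i},\ \frac{\mathbf n_i\cdot(\mathbf x-\mathbf p)}{\sigma_i}\Big).$$
4. For each $a$, make the part over $S_a$ a host of generation $i$, with center $\mathbf p+\ell_i\xi_a\mathbf v_i+\sigma_i\zeta_a\mathbf n_i$. Retire the other $3h+1$ parts.

---

The pieces are the retired parts and the hosts of generation $M$. We assign the cuts and retired parts of step 2 to $\nu$, and those of steps 3 and 4 to terminal $i$.

**Theorem 3.** *For sufficiently small $\eta$, Algorithm 1 produces $h^{h^{D-1}}$ final hosts, all with nonempty interior and within distance $1/2$ of the origin. Every line meets at most $18hD$ pieces.*

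*Proof.* In this proof, constants in $O(\cdot)$ may depend on $D$, $h$, the directions and the pattern. They do not depend on $\eta$ or on the line.

*Position of the hosts.* Consider a chain of hosts $X_0\supset X_1\supset\cdots$ with centers $\mathbf p_0,\mathbf p_1,\dots$. The vector $\mathbf p_i-\mathbf p_{i-1}$ has length $O(\ell_i)$, and it lies in $V_\nu$ for every proper ancestor $\nu$ of terminal $i$. Hence the middle hyperplane of the slab of a non-terminal node $\nu$ contains both $\mathbf p_{i-1}$ and $\mathbf p_i$, for every terminal $i$ of $\nu$.

The host $X_i$ lies in the slabs of all non-root nodes on the path to $i$. It also satisfies $|\mathbf v_i\cdot(\mathbf x-\mathbf p_{i-1})|\le\ell_i$. By (6),
$$\|\mathbf x-\mathbf p_{i-1}\|=O(\ell_i)\qquad\text{for all }\mathbf x\in X_i. \tag{8}$$

Let $\nu$ be a non-root node with last terminal $i$. For small $\eta$, the following holds.

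> (∗) Every point within $O(\eta\sigma_\nu)$ of $\mathbf p_i$ lies strictly on the chain's side of each cut for $\nu$ along the chain.

For a non-terminal node, this holds because $\mathbf p_i$ lies on the middle hyperplane of the slab. For a terminal, it holds because $\psi$ maps such a point to within $O(\eta)$ of the center of the chosen square.

By (7), the final center $\mathbf p_M$ is within $O(\eta\sigma_\nu)$ of $\mathbf p_i$, for every such $\nu$. It is therefore an interior point of $X_M$. There are $h^M$ final hosts, and (8) with $i=1$ places them within $O(\eta)$ of the origin.

*A line follows at most two chains.* Fix a line $G$ with unit direction $\mathbf u$. Call $\nu$ *aligned* if $\operatorname{dist}(\mathbf u,V_\nu)<\theta$. By (5), at most $D$ nodes are aligned, including the root. Ancestors of aligned nodes are aligned, so at most one terminal is aligned.

Suppose that $G$ meets two hosts of generation $i$ with the same parent. Take a point of $G$ in each. Their difference has a component of size $\Omega(\ell_i)$ along $\mathbf v_i$, and a component of size $O(\sigma_i)=O(\eta\ell_i)$ in $V_i^\perp$. Thus terminal $i$ is aligned.

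It follows that the hosts met by $G$ branch in at most one generation. In that generation they have a single parent. Moreover, $G$ meets at most two of its children, because $\psi(G)$ is a line or a point. The hosts met by $G$ therefore form at most two maximal chains.

*Counting along one chain.* Let $X_0\supset\dots\supset X_m$ be such a chain, and pick $\mathbf z\in G\cap X_m$. We count the parts that meet $G$ and are retired while these hosts are processed.

The nodes on the paths to terminals $m$ and $m+1$, where these exist, retire at most $2(2(D-1)+3h+1)$ parts along the chain. Including $X_m$ itself if it is final, they account for at most $4D+6h$ pieces.

Every other relevant node $\nu$ has its last terminal $i$ smaller than $m$. Thus $\mathbf z\in X_{i+1}$, and (7) and (8) give
$$\|\mathbf z-\mathbf p_i\|=O(\eta\sigma_\nu). \tag{9}$$
Let $\mu$ be the parent of $\nu$. There are four cases.

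- *The node $\mu$ is not aligned.* The set $Y$ about to be cut for $\nu$ lies in all slabs on the path to $\mu$. Its projection onto $V_\mu^\perp$ has diameter $O(\sigma_\mu)$. Hence $G\cap Y$ has length $O(\sigma_\mu/\theta)=O(\eta\sigma_\nu)$. This segment contains $\mathbf z$, so by (9) and (∗) it meets no part retired for $\nu$.
- *The node $\mu$ is aligned and $\nu$ is not a terminal.* Only two parts are retired for $\nu$.
- *The node $\mu$ is aligned and $\nu=i$ is a terminal that is not aligned.* After step 2, the segment $G\cap Y$ has length $O(\sigma_i/\theta)=O(\eta\ell_i)$. By (9), its image under $\psi$ stays strictly between the vertical sides of one column. So $G$ meets at most two retired parts from step 2 and two from step 4.
- *The node $\nu$ is an aligned terminal.* It retires $3h+3$ parts.

We charge $4$ for each child of an aligned node, and a further $3h$ for an aligned terminal. This is at most $4h$ per aligned node. The chain thus accounts for at most
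$$4hD+4D+6h\le9hD$$
pieces. Every piece met by $G$ is counted along one of the chains, so there are at most $18hD$. □

**Corollary 2.** *Let $D\ge2$, $K\ge4$ and $h=\lceil4H(D,K)\rceil$. Then $h\le5H(D,K)$, and Algorithm 1 produces at least $K$ final hosts.*

*Proof.* The first claim holds because $H(D,K)\ge1$. Put $\Lambda=\log K$. Then
$$h^{D-1}\ge4^{D-1}\Lambda/\log\Lambda\ge\sqrt\Lambda,$$
so $\log h\ge(\log\Lambda)/(2(D-1))$. Hence $h^{D-1}\log h\ge4^{D-1}\Lambda/(2(D-1))\ge\Lambda$. □

## 5 Tight Bounds

We apply the preceding results in two settings: classifiers on the cube, and shadows of polytopes.

### 5.1 Classifiers on the Cube

**Theorem 4.** *Let $D\ge2$, $K\ge4$ and $R=\max\{4,K/2^D\}$. Then*
$$Z^*(D,K)\asymp
\begin{cases}
1+\min\Big\{\dfrac{\log R}{\log D},\ \log\log R\Big\}&\text{if }K\le2^{2^D},\\[3mm]
D\Big(\dfrac{\log K}{\log\log K}\Big)^{1/(D-1)}&\text{if }K\ge2^{2^D}.
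\end{cases}$$

*Proof.* For the lower bounds, take any $K$-class linear classifier and put $k=Z(f)\ge2$.

Suppose that $K\le2^{2^D}$. If $k>D$, then $k>\log\log R$. Otherwise (3) gives $\log R\le k\log D+2^{8k}$. So either $k\ge(\log R)/(2\log D)$ or $8k+1\ge\log\log R$.

Suppose that $K\ge2^{2^D}$. If $k>D$, triangulating the cube gives $K\le D!\,N(D,k)$, and Corollary 1 applies. If $k\le D$, then (3) gives
$$2^D\le\log K\le D+D\log D+2^{8k}\le2^{8D+1}.$$
This forces $k=\Omega(D)$ and $H(D,K)\le2^{17}$, which proves the lower bound.

For the upper bound with $K\ge2^{2^D}$, translate the tree of Corollary 2 to the center of the cube. Theorem 3 and Lemma 4 give $Z^*(D,K)\le90DH(D,K)$.

Now let $K\le2^{2^D}$. Cut a small simplex off each vertex of the cube. No three vertices are collinear, so no line meets three of these corners. We divide each corner into at least $R$ pieces with nonempty interior, in two different ways.

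*First division.* Put $r=\max\{2,\lceil\log\log R\rceil\}\le D$. Apply Algorithm 1 with $h=4$ to the first $r$ coordinates, scaled and translated so that all final hosts meet the interior of the corner. There are $4^{4^{r-1}}\ge R$ of them. A line projects to a line or a point, so it meets at most $72r$ pieces in each corner. Hence $Z^*(D,K)\le1+144r$.

*Second division.* Put $j=\lceil2\log R/\log D\rceil$. If $j>D$, then $\log R/\log D>\frac12\log\log R$, and the first division suffices. Assume therefore that $j\le D$.

After reflecting coordinates, a corner is $\operatorname{conv}(0,\delta\mathbf e_1,\dots,\delta\mathbf e_D)$, where the $\mathbf e_a$ are the coordinate vectors. Label the vertex $\delta\mathbf e_a$ by $a$. Each simplex receives one child for every label $a$ not used on the way to it. This child is its image under the homothety of ratio $\delta$ about its vertex $a$, with the labels carried along. One hyperplane cuts each child off its parent. After $j$ generations there are
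$$D(D-1)\cdots(D-j+1)\ge(D!)^{j/D}\ge D^{j/2}\ge R$$
simplices.

For small $\delta$, no line meets three siblings. A line meeting siblings $a$ and $b$ is nearly parallel to $\mathbf e_a-\mathbf e_b$, so its direction determines the pair $\{a,b\}$. Below either sibling one of these labels has been used, and the line cannot branch again. It thus meets at most $2(j+1)$ pieces in each corner. Hence $Z^*(D,K)\le4j+5$. □

When $3^D\le K\le2^{2^D}$, we have $\log R\asymp\log K$ and $D\le\log K$. Theorem 4 then reads $Z^*(D,K)\asymp\log\log K$.

### 5.2 Shadows of Polytopes

**Theorem 5.** *For all $n>d\ge3$,*
$$\frac{d-2}{512}\Big(\frac{\log n}{\log\log n}\Big)^{1/(d-2)}\le s(n,d)\le105(d-1)\Big(\frac{\log n}{\log\log n}\Big)^{1/(d-2)}.$$
*If $n\le2^{2^{d-2}}$, then $d+1\le s(n,d)\le42(d-1)$.*

*Proof.* Put $D=d-1$. Consider a $d$-polytope with $n$ vertices whose shadows have at most $k$ vertices. Vertices that uniquely maximize functionals in a two-dimensional subspace project to distinct vertices of the shadow on that subspace. Lemma 3 therefore gives $k\ge d+1$.

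Take a $d$-simplex with the origin in its interior. The open normal cones of the vertices induce a convex partition of the relative interior of each facet, with at most $k$ cells on any line. Every cone meets some facet, so $n\le(D+2)N(D,k)$. Corollary 1 gives the lower bound.

For the upper bounds, choose $h\ge2$ with $h^{h^{D-1}}\ge n$. We construct a polytope whose shadows have at most $21hD$ vertices. If $n\le2D$, any $d$-polytope with $n$ vertices will do, so assume $n\ge2D+1$.

Use coordinates $(\mathbf x,x_0)\in\mathbb R^D\times\mathbb R$. First test $x_0$. Leave the side $x_0\le0$ as one piece, and apply the homogenized tests of Algorithm 1 on the other side.

A two-dimensional subspace meets $\{x_0=1\}$ in a line or not at all. It therefore meets at most $18hD$ pieces at points with $x_0>0$. The hosts of generation 1 are nonempty bounded boxes, so their homogenized inequalities force $\mathbf x=0$ when $x_0=0$. A nonzero point with $x_0\le0$ can thus lie only in the lower half-space or in the $2(D-1)+3h+1$ parts retired for $i=1$. In total, the subspace contains nonzero points of at most
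$$18hD+2D+3h\le21hD$$
pieces.

Consider the test $x_0$, the $2(D-1)$ slab tests for $i=1$, and the first vertical cut of the pattern. These $2D$ tests span the dual of $\mathbb R^d$, and each has two sides with nonempty interior. Since $n\ge2D+1$, we can prune to exactly $n$ pieces while keeping them.

Apply Lemma 4 with $\Omega=\mathbb R^d$, and take the convex hull of the score vectors. By property 1 it has exactly $n$ vertices, and by property 3 it has dimension $d$. By property 2 every shadow has at most $21hD$ vertices. The two upper bounds follow by taking $h$ as in Corollary 2, and $h=2$, respectively. □

## 6 Conclusions

We determined, up to absolute constants, how well a multi-class linear classifier on the cube can limit the number of classes exposed by its worst line. The same bounds give the order of Moser's planar shadow function for every dimension and number of vertices.

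Our extremal classifiers use very small regions and weights of high precision. They limit what one probe reveals, but do not by themselves prevent an adversary from reaching a particular class. Future work includes the trade-off between worst-case vulnerability and numerical precision, and bounds uniform in the dimension for probes along higher-dimensional flats.

## References

1. Chazelle, B., Edelsbrunner, H., Guibas, L.J.: The complexity of cutting complexes. Discrete & Computational Geometry 4, 139–181 (1989)
2. De Loera, J.A., Rambau, J., Santos, F.: Triangulations: Structures for Algorithms and Applications. Springer (2010)
3. Jaume, R., Rote, G.: Recursively-regular subdivisions and applications. arXiv:1310.4372 (2013)
4. Klee, V.: On certain intersection properties of convex sets. Canadian Journal of Mathematics 3, 272–275 (1951)
5. Lagarias, J.C., Luo, Y., Padrol, A.: Moser's shadow problem. L'Enseignement Mathématique 64 (2018). Problem numbering as in arXiv:1310.4345
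6. Lowd, D., Meek, C.: Adversarial learning. In: Proc. 11th SIGKDD, pp. 641–647. ACM (2005)
7. Nelson, B., Rubinstein, B.I.P., Huang, L., Joseph, A.D., Lau, S., Lee, S., Rao, S., Tran, A., Tygar, J.D.: Near-optimal evasion of convex-inducing classifiers. In: Proc. 13th AISTATS (2010)
8. Tóth, C.D.: Convex subdivisions with low stabbing numbers. Periodica Mathematica Hungarica 57(2), 217–225 (2008)
9. Xiao, H., Stibor, T., Eckert, C.: Evasion attack of multi-class linear classifiers. In: Proc. 16th PAKDD. Springer (2012)
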